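# Pure Unlabeled Data with Bounded Features: Likelihood Ratio, Hull Facets, and Minimal Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The double exponential tilting model of Liu et al. (2024) describes an unlabeled sample as a mixture of two exponential tilts of an unknown source distribution. We ask how much evidence for two classes its empirical likelihood finds when only one is present. Suppose that the dimension $p$ is fixed and that the two samples have comparable sizes with total $N$. Suppose also that the source has compact support and gives every slab of width $\delta$ probability $O(\delta^\kappa)$ for some $\kappa>0$. No density or shape is assumed. If the convex hull of $\nu$ source points has $\nu^{\gamma+o_p(1)}$ facets, we prove that the empirical likelihood ratio statistic is $\{2\gamma+o_p(1)\}\log N$. Whether or not $\gamma$ exists, the statistic is at most $2\lfloor p/2\rfloor\log N+O_p(\log\log N)$, and polynomial features attain this constant. Hence BIC consistently selects the number of tilts from a bounded range, and $2\lfloor p/2\rfloor$ is the critical penalty constant over these sources. The lower bound rests on a run law for polytopes. Take any point set in general position whose hull has $F$ facets, and color it red and blue by fair coin tosses. With probability tending to one as $F\to\infty$, some halfspace contains at least $\{1-o(1)\}\log_2F$ points, all of them red.

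## 1 Introduction

### 1.1 Pure Unlabeled Data

Positive and unlabeled (PU) data comprise a source sample of known positives and a target sample without labels. Methods for such data usually presume that the target contains both classes. We call the target *pure* if it contains only one. Whether it is pure is often the first question of an analysis.

**Case-Control Studies.** A control group is suspected of containing undiagnosed patients, but it may contain none.

**Novelty Detection.** A new batch of observations differs from the labeled positives. The cause may be the presence of negatives, or merely a shift among the positives.

### 1.2 Notation and Motivations

We observe independent random samples of size $n$ from $P_s$ and of size $m$ from $P_t$, both on $\mathbb R^p$, and write $N=n+m$. The double exponential tilting model (DETM) of Liu et al. (2024) leaves $P_s$ unspecified and assumes
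$$
\frac{dP_t}{dP_s}(x)=\pi\exp(\alpha_1+x^{\rm T}\beta_1)+(1-\pi)\exp(\alpha_2+x^{\rm T}\beta_2),
$$
where each tilt integrates to one. Setting $\alpha_1=0$ and $\beta_1=0$ gives their single exponential tilting model (SETM), in which labeled and unlabeled positives share a distribution. For $0<\pi<1$, they derive chi-square limits for empirical likelihood ratio (ELR) statistics.

A pure target is a single tilt of the source. Let $T_N$ be the ELR statistic comparing the DETM with a single tilt. How large is $T_N$ when the target is pure, and what feature of the unknown source determines it?

Liu et al. (2024) suggest replacing raw features with a polynomial basis or a neural network embedding. Such features may lie on a curve or surface, so an answer should cover singular sources. The choice turns out to matter. For $p=3$, $T_N$ is $O_p(\log\log N)$ if the source is uniform on a cube. It is asymptotic to $\log N$ for a ball, and to $2\log N$ for their suggested basis $(z,z^2,z^3)$ with $z$ uniform on an interval.

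### 1.3 Related Work and Challenges

Qin and Liang (2011), Liu, Li and Fu (2012), and Di et al. (2017) construct score-type or modified tests of $P_t=P_s$ in exponential tilt mixtures. We are not aware of a divergence rate for the unrestricted ELR.

In parametric mixtures, Hartigan (1985) discovered that the likelihood ratio can diverge. For univariate normal location mixtures, the rate is $\log\log N$ (Bickel and Chernoff, 1993; Liu and Shao, 2004). For bounded location parameters, Gassiat and van Handel (2013) show that the minimal strongly consistent penalty has that order. Zhang and Volgushev (2025) treat nonparametric mixing distributions on bounded sets. The closest precedent for the order $\log N$ is the lower bound of Fukumizu (2003) for overparameterized neural networks.

The main challenge is a lower bound with the correct constant. A steep tilt can isolate a group of target points that a hyperplane separates from all source points. For points on a circle, the largest such group is the longest run of Erdős and Rényi (1970). For uniform points in a convex body, the cap coverings of Bárány and Larman (1988) supply disjoint candidates. However, there are at most $N$ disjoint candidates, whereas the hull can have order $N^{\lfloor p/2\rfloor}$ facets. Indeed, Bárány et al. (2019) observe that the usual relation between caps and face numbers fails for general measures. The candidates must overlap heavily.

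Spread measures are designed for overlapping families (Talagrand, 2010; Frankston et al., 2021). Balogh et al. (2024) and Shangguan (2026) sharpen their use under bounded VC dimension. These results lose at least a constant factor in the coloring probability, which would change our leading constant. They also leave open how spread a family of halfspaces can be.

### 1.4 Our Contributions and Overview

The statistical results below assume fixed $p$, comparable sample sizes, and a compactly supported source satisfying the slab condition.

- We prove a run law for every finite point set in general position.
- We bound the ELR on both sides by face counts of the sample. Each superfluous tilt contributes $\{2\gamma+o_p(1)\}\log N$ when the facet count has growth exponent $\gamma$.
- We show that the ELR interval for $\pi$ fails for pure targets when $\gamma>0$. So does the goodness-of-fit test of the SETM for a purely negative target.
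- We find the critical penalty for selecting the number of tilts from a bounded range.

Section 2 gives the model and conditions. Section 3 states the results, and Section 4 applies them to specific features. Section 5 concludes. Proofs are in the supplementary materials that follow.

## 2 Model

### 2.1 Mixtures of Exponential Tilts

We allow any fixed number of tilts. Let $\mathcal M_k$ be the model
$$
\frac{dP_t}{dP_s}(x)=r(x)=\sum_{j=1}^k\pi_j\exp(\alpha_j+x^{\rm T}\beta_j),\qquad \pi_j\ge0,\quad\sum_j\pi_j=1,
$$
with normalized tilts and unrestricted slopes $\beta_j$. Thus $\mathcal M_1$ describes a pure target and $\mathcal M_2$ is the DETM.

Let $X=\{x_1,\dots,x_N\}$ be the pooled sample, listed in random order. Put $D_i=1$ for target points and $D_i=0$ for source points. The maximized log empirical likelihood is
$$
\hat\ell_k=\sup\sum_{i=1}^N\{\log p_i+D_i\log r(x_i)\},
$$
subject to $p_i\ge0$, $\sum_ip_i=1$, and $\sum_ip_i\exp(\alpha_j+x_i^{\rm T}\beta_j)=1$ for every $j$.

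We use three conditions.

**(C1)** The support $\mathcal X$ of $P_s$ is compact. For some $C,\kappa>0$, we have $P_s(|u^{\rm T}x-b|\le\delta)\le C\delta^\kappa$ for all unit vectors $u$, all $b$, and all $\delta>0$.

**(C2)** The dimension and the distributions are fixed, and $m/N\to\rho\in(0,1)$.

**(C3)** The true ratio $r_0$ belongs to $\mathcal M_{k_0}$, where $k_0$ is minimal.

For $k>k_0$, define $T_{N,k}=2(\hat\ell_k-\hat\ell_{k_0})$. For a pure target, $k_0=1$ and $T_N=T_{N,2}$.

### 2.2 Caps Are the Key

Let $\mathcal H_k$ consist of the functions $h=e^{a_1}+\dots+e^{a_k}$ with each $a_j$ affine. Splitting a term shows that $\mathcal H_k\subset\mathcal H_{k+1}$. Let $\mathcal Q_k$ be the corresponding set of vectors $q$ with $q_i=h(x_i)/\{1+h(x_i)\}$, and put
$$
L(q)=\sum_{i=1}^N\{D_i\log q_i+(1-D_i)\log(1-q_i)\}.
$$
Let $h_0$ be the positive multiple of $r_0$ whose vector $q^0$ satisfies $\sum_iq_i^0=m$. Under (C1)–(C3), the $q_i^0$ are bounded away from zero and one. The following reduction is in the spirit of Prentice and Pyke (1979).

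**Proposition 1.**

(a) *We have $\hat\ell_k=\sup_{\mathcal Q_k}L-n\log n-m\log m$. The same identity holds for the SETM, with $k=2$ and $a_1$ constant.*

(b) *Under (C1)–(C3) and given $X$, the $D_i$ are distributed as independent Bernoulli$(q_i^0)$ variables conditioned on having sum $m$.*

A *cap* of $X$ is a set $H=\{x\in X:a(x)>0\}$ with $a$ affine. We may take $a<0$ on $X\setminus H$. Suppose that $H$ contains only target points. As $t\to\infty$, replacing $h_0$ by $h_0+e^{ta}$ increases $L$ by
$$
w(H)=\sum_{x_i\in H}\log(1/q_i^0).\tag{1}
$$
For disjoint caps, the gains add. We will show that these gains account for the ELR to first order whenever the facet count has a growth exponent.

## 3 Theoretical Results

### 3.1 A Run Law for Polytopes

A set of more than $p$ points is in *general position* if no hyperplane contains $p+1$ of them. For weights $w(x)$, write $w(A)=\sum_{x\in A}w(x)$.

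**Theorem 1 (Run law).** *Fix $p$ and $0<w_-\le w_+<\infty$. There is a constant $C$ with the following property. Let $X\subset\mathbb R^p$ be finite and in general position, let its hull have $F\ge C$ facets, and let its weights lie in $[w_-,w_+]$. Then there is a random cap $G$ satisfying*
$$
\log F-C\sqrt{\log F}\,\log\log F\le w(G)\le\log F\tag{2}
$$
*such that, for an independent copy $G'$,*
$$
\mathbb E\left[e^{w(G\cap G')}\mathbf 1\{G\cap G'\ne\emptyset\}\right]\le1/\log F.\tag{3}
$$
*In particular, if points are colored red independently with probabilities $e^{-w(x)}$, then with probability at least $1-1/\log F$ some cap satisfying (2) is entirely red.*

Taking $w\equiv\log2$ gives the statement in the abstract.

### 3.2 Divergence of the Likelihood Ratio

Let $\Phi_X(K)$ count the closed halfspaces with $p$ points of $X$ on the boundary and at most $K$ in the interior. Thus $\Phi_X(0)$ is the number of facets of the pooled hull.

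Let $F_\nu$ be the number of facets of the hull of $\nu$ independent draws from $P_s$, independent of the data. We say that $P_s$ has *hull exponent* $\gamma$ if $\log F_\nu/\log\nu\to\gamma$ in probability.

**Theorem 2 (Divergence rate).** *Assume (C1)–(C3), fix $k>k_0$, and put $d=k-k_0$. There is a constant $C$ for which the following statements hold.*

(a) *With probability tending to one,*
$$
2d\log\Phi_X(0)-C\sqrt{\log N}\,\log\log N\le T_{N,k}\le2d\log\Phi_X(C\log N)+C\log\log N.
$$

(b) *Part (a) remains true with $F_{N_+}$ in place of $\Phi_X(0)$ and $F_{N_-}$ in place of $\Phi_X(C\log N)$, where $N_\pm=\lceil N(\log N)^{\pm2}\rceil$. In particular, with probability tending to one,*
$$
T_{N,k}\le2d\lfloor p/2\rfloor\log N+C\log\log N.
$$

(c) *If $P_s$ has hull exponent $\gamma$, then $T_{N,k}/\log N\to2d\gamma$ in probability.*

**Remark 1.** The limit in (c) does not depend on $\rho$, the true slopes, or the true mixing proportions.

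### 3.3 Statistical Inference and Model Selection

Following Liu et al. (2024), let $R_N^*(\pi)$ be the ELR function for $\pi$, and let $R_N$ be the ELR statistic for the SETM against the DETM.

**Corollary 1.** *Assume (C1)–(C3) with $k_0=1$, and suppose that $P_s$ has hull exponent $\gamma>0$.*

(a) *Both $R_N^*(0)/\log N$ and $R_N^*(1)/\log N$ converge to $2\gamma$ in probability. Hence an ELR confidence set with a fixed critical value excludes both $0$ and $1$ with probability tending to one.*

(b) *If $P_t\ne P_s$, then $R_N/\log N\to2\gamma$ in probability. Hence the chi-square test rejects the SETM with probability tending to one, although the SETM holds with $\pi=0$.*

This does not conflict with Liu et al. (2024), who assume $0<\pi<1$. It shows that their interval cannot be used to check that assumption.

A penalty can be used instead. Fix $\bar k>k_0$ and $A>0$, and let $\hat k$ maximize $2\hat\ell_k-Ak\log N$ over $1\le k\le\bar k$.

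**Corollary 2 (Minimal penalty).** *Assume (C1)–(C3).*

(a) *If $A>2\lfloor p/2\rfloor$, then $\Pr(\hat k=k_0)\to1$. This includes BIC, for which $A=p+1$.*

(b) *Suppose that $P_s$ has hull exponent $\gamma$. Then $\Pr(\hat k=k_0)\to1$ if $A>2\gamma$, and $\Pr(\hat k=\bar k)\to1$ if $A<2\gamma$.*

The first example below shows that the constant in (a) cannot be lowered.

## 4 Examples

We take a pure target and assume (C2).

**Polynomial Features.** Let $x=(z,z^2,\dots,z^p)$, where $z$ has a bounded density on a bounded interval. The Remez inequality gives (C1) with $\kappa=1/p$. The hull is almost surely a cyclic polytope, so $F_\nu\asymp\nu^{\lfloor p/2\rfloor}$ (Matoušek, 2002, Chapter 5).

**Normalized Features.** Let $P_s$ be uniform on the sphere, with $p\ge2$. Condition (C1) holds with $\kappa=1/2$. Every point is a vertex, so $F_\nu\ge\nu$. Also $\mathbb EF_\nu=O(\nu)$ (Buchta et al., 1985). Thus $\gamma=1$.

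**Features with a Density.** Uniform distributions on convex bodies satisfy (C1) with $\kappa=1$. For a ball with $p\ge2$, the mean of $F_\nu$ has order $\nu^{(p-1)/(p+1)}$ and its variance has at most that order. For a polytope, $\mathbb EF_\nu=O(\log^{p-1}\nu)$. See Reitzner (2005) for both.

**Summary.** Theorem 2 gives the following limits.

| Source | Limit of $T_N/\log N$ |
|---|---|
| Scalar, satisfying (C1) | $0$, with $T_N=O_p(\log\log N)$ |
| Uniform on a polytope | $0$, with $T_N=O_p(\log\log N)$ |
| Uniform on a ball | $2(p-1)/(p+1)$ |
| Uniform on a sphere | $2$ |
| Polynomial basis of degree $p$ | $2\lfloor p/2\rfloor$ |

## 5 Concluding Remarks

To first order, the price of a superfluous tilt is twice the logarithm of a facet count. For the sources considered here, the upper bound theorem for polytopes keeps that price below the BIC penalty. With polynomial features, the margin is only about $\log N$ for even $p$ and $2\log N$ for odd $p$.

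Our results concern the global supremum of the likelihood, which an EM run need not find. They do not give a limit distribution or the exact rate when $\gamma=0$. They also exclude unbounded features, such as Gaussian ones, for which the true density ratio need not be bounded. These cases are natural subjects for further work.

## Supplementary Materials

### S1 Preliminaries and Proof of Proposition 1

Positive constants $c$ and $C$ may change from line to line. We use the centerpoint theorem, Sauer's lemma, and pulling (bottom-vertex) triangulations as in Matoušek (2002).

**Cells.** Let $X$ be in general position. The *cell* of a cap $H$ is the cone of affine functions
$$
\{a:a\ge0\text{ on }H,\ a\le0\text{ on }X\setminus H\}.
$$
It is a cone over a simple $p$-dimensional polytope. Each extreme ray vanishes at exactly $p$ points of $X$. Near that ray the signs at those points can be chosen freely, so the ray lies in $2^p$ cells.

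A pulling triangulation has at most one simplex per flag, and a simple polytope has $p!$ flags per vertex. This gives the following fact.

**(T)** The cells with $|H|\le K$ can be divided into at most $2^pp!\,\Phi_X(K)$ simplicial cones, each generated by extreme rays of its cell.

**Local limit theorem.** Let $\varphi$ be the standard normal density. A sum $S$ of independent Bernoulli variables with variance $\tau^2$ satisfies
$$
\sup_j\big|\tau\Pr(S=j)-\varphi\{(j-\mathbb ES)/\tau\}\big|\le C/\tau\tag{4}
$$
with an absolute constant; see Pitman (1997).

**Proof of Proposition 1.** Given feasible parameters, put $h=(m/n)r$ and $g_i=p_i\{n+mr(x_i)\}/N$. Then $\sum_ig_i=1$, and the log empirical likelihood equals
$$
\sum_i\log(Ng_i)+L(q)-n\log n-m\log m.
$$
The first sum is nonpositive.

Conversely, take $h=\sum_je^{a_j}$ and rescale it to maximize $L$. The score equation gives $\sum_iq_i=m$. Set $p_i=(1-q_i)/n$ and $\pi_j=(n/m)\sum_ip_ie^{a_j(x_i)}$, and use the tilts $ne^{a_j}/(m\pi_j)$. These parameters are feasible and give $g_i=1/N$. Both constructions preserve slopes, so (a) follows.

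Given $X$, the probability that a specified $m$-subset is the target sample is proportional to the product of $r_0$ over that subset. This proves (b). ∎

### S2 Proof of Theorem 1

Call $y\notin H$ *addable* to a cap $H$ if $H\cup\{y\}$ is a cap. The first lemma uses the sampling argument of Clarkson and Shor (1989), applied to local optima as in Clarkson (1993).

**Lemma 1.** *Let $X$ be in general position with $|X|>(p+1)(K+p)$, where $K\ge1$, and let $B\subset X$. At most $e\{2(K+1)(|B|+1)\}^p$ caps of size at most $K$ have all their addable points in $B$.*

*Proof.* Choose a centerpoint $o$, so that every closed halfspace containing $o$ contains more than $K+p$ points of $X$. Every nonzero function in the cell of such a cap $H$ is then negative at $o$. Hence the cell meets $\mathbb A=\{a:a(o)=-1\}$ in a polytope.

Fix a linear functional $\psi$ taking distinct values at all vertices of these polytopes. Let $v$ minimize $\psi$ on the polytope of $H$. Write the $p$ zeros of $v$ as $H_0\cup B_0$, with $H_0\subset H$ and $B_0\cap H=\emptyset$. Every point of $B_0$ is addable, so $B_0\subset B$.

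On the flat $\mathbb A_0=\{a\in\mathbb A:a=0\text{ on }B_0\}$, the values $a(x)$ for $x\in H_0$ are affine coordinates. Minimality of $v$ gives
$$
\psi(a)-\psi(v)=\sum_{x\in H_0}c_xa(x),\qquad c_x>0.
$$
Thus $v$ is the unique *maximizer* of $\psi$ on $\{a\in\mathbb A_0:a\le0\text{ on }H_0\}$.

Fix $B_0$, and form $Y$ by retaining each point of $X$ independently with probability $1/(K+1)$. With probability at least $e^{-1}(K+1)^{-p}$, the set $Y$ contains $H_0$ and misses $H\setminus H_0$. In that event, $v$ is the unique maximizer of $\psi$ on $\{a\in\mathbb A_0:a\le0\text{ on }Y\}$.

These events are disjoint for distinct $v$, so each $B_0$ accounts for at most $e(K+1)^p$ vertices. There are at most $(|B|+1)^p$ choices of $B_0$, and each vertex lies in $2^p$ cells. ∎

To prove the theorem, we pack as much mass as possible onto caps subject to a spread constraint. If the mass were small, the tight constraints would give a short description of every facet, and there are too many facets for that. The passage from packing to covering follows Talagrand (2010), and the use of Sauer's lemma on intersections follows Balogh et al. (2024).

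Throughout, $F$ is large and implicit constants depend only on $p$ and $w_\pm$. Put
$$
\Lambda=\log F,\qquad\Delta=\sqrt\Lambda\log\Lambda,\qquad K=\lceil\Lambda/w_-\rceil,\qquad S=(K+1)^{p+1}.
$$
Caps have at most $S$ distinct intersections with any set of at most $K$ points. Lemma 1 applies because $|X|\ge F^{1/p}$.

Fix $0<u\le\Lambda-w_+$, and call a cap *heavy* if its weight lies in $[u,u+w_+)$. Heavy caps have at most $K$ points. Every cap of weight at least $u$ contains a heavy cap, since we can translate a generic bounding hyperplane to remove points one at a time.

Choose a measure $\mu$ on heavy caps with maximum total mass $M$ subject to
$$
\mu\{G:G\supset A\}\le e^{-w(A)}\quad\text{for all nonempty }A\subset X.\tag{5}
$$
Call a nonempty $A$ *saturated* if equality holds. Saturated sets have at most $K$ points. By maximality, every heavy cap contains a saturated set.

In Steps 1–4, suppose that $M\le S\Lambda$.

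**Step 1. Saturated sets have few intersections.** Let $|U|\le K$ and let $A$ be saturated. Among the caps $G\supset A$, those with some common intersection $V=G\cap U$ have mass at least $e^{-w(A)}/S$. They all contain $A\cup V$, so (5) gives $w(V\setminus A)\le\log S$.

Therefore $A\cap U$ is obtained from one of at most $S$ sets by deleting at most $(\log S)/w_-$ points. It has at most
$$
S'=S(K+1)^{\lceil(\log S)/w_-\rceil}=\exp\{O(\log^2\Lambda)\}
$$
possible values. Taking $U=G$ shows that a heavy cap contains at most $S'$ saturated sets.

**Step 2. Counting saturated sets.** Put $E=(S')^2S\Lambda=\exp\{O(\log^2\Lambda)\}$. We claim that, for $|U|\le K$ and $v\ge0$,
$$
\#\{A\text{ saturated}:w(A\setminus U)\le v\}\le Ee^v.\tag{6}
$$
Fix $A_0=A\cap U$, and sum $\mu\{G\supset A\}$ over the sets being counted that have this intersection. Each term is at least $e^{-w(A_0)-v}$. By Step 1, the sum is at most
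$$
S'\mu\{G\supset A_0\}\le S'S\Lambda e^{-w(A_0)}.
$$
Here we used (5) if $A_0\ne\emptyset$, and $M\le S\Lambda$ otherwise. There are at most $S'$ choices of $A_0$, which proves (6).

**Step 3. Counting free caps.** Call a cap *free* if it contains no saturated set. Free caps have weight less than $u$. Let $H$ be a free cap that is maximal under inclusion. For every addable $y$, there is a saturated set $A_y$ with $A_y\setminus H=\{y\}$.

Start from $U=\emptyset$. As long as some addable $y$ satisfies $w(A_y\setminus U)>\Delta+w_+$, replace $U$ by $U\cup(A_y\setminus\{y\})$. We always have $U\subset H$, and each step adds a weight $v>\Delta$. Thus there are at most $J=\lfloor\Lambda/\Delta\rfloor$ steps.

At each step, record $\lceil v\rceil$, $A_y$, and $y$. There are at most $\Lambda+1$ choices of $\lceil v\rceil$. Given this number and the current $U$, (6) leaves at most $KEe^{\lceil v\rceil+w_+}$ choices of $(A_y,y)$. The added weights sum to at most $u$. As $H$ varies, the number of possible final sets $U$ is therefore at most
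$$
(J+1)\{(\Lambda+1)KEe^{1+w_+}\}^Je^u=e^{u+O(\Delta)}.
$$

When the procedure stops, all addable points of $H$ lie in
$$
B(U)=\bigcup\{A\text{ saturated}:w(A\setminus U)\le\Delta+w_+\}.
$$
By (6), $|B(U)|\le e^{O(\Delta)}$. Lemma 1 shows that each final $U$ arises from at most $e^{O(\Delta)}$ caps $H$. Each $H$ contains at most $S$ caps. Hence there are at most $e^{u+O(\Delta)}$ free caps.

**Step 4. Counting facets.** Let $V$ be the set of $p$ vertices of a facet. Every subset of $V$ is a cap. Since $pw_+\le\Delta$, every saturated subset of $V$ lies in $B(\emptyset)$, so $V\setminus B(\emptyset)$ is free. The set $V\cap B(\emptyset)$ has at most $(|B(\emptyset)|+1)^p$ possible values. It follows that
$$
F\le e^{u+C_0\Delta},
$$
with $C_0$ independent of $u$.

**Step 5. Conclusion.** For $u=\Lambda-(C_0+1)\Delta$, the last inequality is false. Hence $M>S\Lambda$ for this $u$. Let $G$ have distribution $\mu/M$, so that (2) holds.

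Given $G$, there are at most $S$ nonempty values $A$ of $G\cap G'$. By (5), each has probability at most $e^{-w(A)}/M$. The left side of (3) is thus at most $S/M\le1/\Lambda$.

Finally, the average over $G$ of $e^{w(G)}\mathbf 1\{G\text{ is red}\}$ has mean one under the coloring. By (3), its variance is at most $1/\Lambda$. Chebyshev's inequality completes the proof. ∎

### S3 Lemmas for the Upper Bound

Assume (C1)–(C3), fix any $k\ge1$, and write $\lambda=\log N$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the supremum over $\mathcal X$.

**Lemma 2.** *There is a constant $C_1$ with the following property. Let $\mathcal B=\{q:\|q-q^0\|^2\le C_1\lambda\}$, and let $\mathcal Q\subset\mathcal Q_k$ depend only on $X$. Each conclusion below has conditional probability $1-o(1)$, uniformly in $X$.*

(a) *If $\mathcal Q\cap\mathcal B$ is covered by $\mathcal N$ sets of diameter at most $\lambda^{-2}$, where $1\le\mathcal N\le N^C$, then $\sup_{\mathcal Q}L-L(q^0)\le\log\mathcal N+2\log\lambda$.*

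(b) *If $\|q-q^0\|^2\ge cN$ throughout $\mathcal Q$, then $\sup_{\mathcal Q}L-L(q^0)\le-c'N$ for some $c'>0$.*

*Proof.* Put $\tilde q=(1-1/\lambda)q+q^0/\lambda$ and $W(q)=L(\tilde q)-L(q^0)$. By concavity,
$$
(1-1/\lambda)\{L(q)-L(q^0)\}\le W(q).\tag{7}
$$
Also, $W$ is $C\lambda$-Lipschitz in each coordinate.

The hyperplanes $a(x_i)=jN^{-3}$, for integers $|j|\le N^4$, divide the space of affine functions into $N^{O(1)}$ faces. Hence $\mathcal Q$ has a subset $\mathcal Q'$ of size $N^{O(1)}$ that approximates every member within $N^{-2}$ in each coordinate. Up to an error $o(1)$, it suffices to bound $W$ on $\mathcal Q'$.

First let the $D_i$ be independent Bernoulli$(q_i^0)$. By (4), subsequent conditioning on their sum multiplies probabilities by at most $C\sqrt N$. The Hellinger affinity gives
$$
\mathbb Ee^{W(q)/2}\le\exp(-\|\tilde q-q^0\|^2/2).
$$
Markov's inequality, a union bound, and (7) prove (b). For large $C_1$, the same bound shows that $W<0$ on $\mathcal Q'\setminus\mathcal B$, except with probability $O(1/N)$.

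Now take $q,q'\in\mathcal Q'\cap\mathcal B$ with $\|q-q'\|\le\lambda^{-2}$. The gradient of $\mathbb EW$ has coordinates
$$
(1-1/\lambda)(q_i^0-\tilde q_i)/\{\tilde q_i(1-\tilde q_i)\},
$$
so its norm is $O(\lambda^{3/2})$ on the segment between them. Thus $W(q)-W(q')$ has mean $o(1)$. It is affine in $D$, with a coefficient vector of norm $O(1/\lambda)$. By Hoeffding's inequality, it exceeds one with probability at most $e^{-c\lambda^2}$. This bound survives a union over all pairs and the conditioning.

Choose one point of $\mathcal Q'\cap\mathcal B$ from each covering set that contains one. For such a point, $\sum_i\tilde q_i(1-\tilde q_i)\ge cN$, so (4) gives
$$
\mathbb E\Big(e^{W(q)}\,\Big|\,\sum_iD_i=m\Big)=\frac{\Pr_{\tilde q}(\sum_iD_i=m)}{\Pr_{q^0}(\sum_iD_i=m)}\le C.
$$
With conditional probability $1-O(1/\lambda)$, all chosen points satisfy $W\le\log\mathcal N+\log\lambda$. Since $\log\mathcal N=O(\lambda)$, (7) proves (a). ∎

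For singular sources, the usual strong identifiability conditions can fail. For instance, with features $(z,z^2)$, a second-order score coincides with a first-order score. The next lemma avoids such conditions. It obtains uniform inequalities from a finitely generated ideal, an idea also used for analytic families by Roytwarf and Yomdin (1997).

**Lemma 3.** *Let $\mathcal F_B$ consist of the functions $\sum_{j\le k+k_0}c_je^{x^{\rm T}\beta_j}$ on $\mathcal X$, with $c_j\in\mathbb R$ and $\|\beta_j\|\le B$. The set $\{f\in\mathcal F_B:\|f\|_\infty\le1\}$ is uniformly Lipschitz. For $0<\eta\le1$, it is covered by $(2/\eta)^C$ sets of $\|\cdot\|_\infty$-diameter at most $\eta$. The constants may depend on $B$.*

*Proof.* We use Cartan's division theorem with bounds (Cartan, 1944; Gunning and Rossi, 1965, Section II.D). Let $g_1,\dots,g_s$ be holomorphic on a polydisc $U$ centered at $\theta_0$. Then there are a smaller polydisc $U'$ and a constant $C$ with this property: every bounded holomorphic $g$ on $U$ whose germ at $\theta_0$ lies in the ideal generated by the $g_l$ equals $\sum_lu_lg_l$ on $U'$, with $u_l$ holomorphic and $|u_l|\le C\sup_U|g|$.

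Write each member of $\mathcal F_B$ as $f=tf_\theta$, where $\theta=(c_j,\beta_j)_j$ lies in the compact set $\Theta$ defined by $\sum_jc_j^2=1$ and $\|\beta_j\|\le B$. Fix $\theta_0\in\Theta$. The ring of holomorphic germs is Noetherian. Hence the ideal generated by all maps $\theta\mapsto f_\theta(x)$, $x\in\mathcal X$, is generated by those at finitely many points $z_1,\dots,z_s\in\mathcal X$.

Apply the theorem to $g(\theta)=f_\theta(x)-f_\theta(x')$. For $\theta\in U'$ and $x,x'\in\mathcal X$, it gives
$$
|f(x)-f(x')|\le C\|x-x'\|\max_l|f(z_l)|.
$$
Applied to $g(\theta)=f_\theta(x)$, it gives $f(x)=\sum_lu_l(\theta,x)f(z_l)$. By Cauchy's estimates, the $u_l$ are bounded and Lipschitz in $\theta$ on a smaller polydisc, uniformly in $x$. Thus two members of norm at most one are within $\eta$ if their vectors $(\theta,f(z_1),\dots,f(z_s))$ are within $\eta/C$. Finitely many of these polydiscs cover $\Theta$, which proves both claims. ∎

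**Lemma 4.** *With probability tending to one, $X$ has the following properties.*

(a) *If $k\ge k_0$, then $\mathcal Q_k\cap\mathcal B$ is covered by $\lambda^C\Phi_X(C\lambda)^{k-k_0}$ sets of diameter at most $\lambda^{-2}$.*

(b) *If $k<k_0$, then $\|q-q^0\|^2\ge cN$ throughout $\mathcal Q_k$.*

(c) *If $k_0=1$ and $P_t\ne P_s$, then $\lambda^C$ sets suffice in (a) for the SETM subset of $\mathcal Q_2$.*

*Proof.* The measure $\bar P=(nP_s+mP_t)/N$ lies between constant multiples of $P_s$. By the VC uniform law of large numbers, the pooled empirical measure is uniformly $o_p(1)$-close to $\bar P$ on balls and slabs. Put $C_2=(p+2)/\kappa$. By (C1) and a union bound, we may also assume that every sample point is at distance at least $N^{-C_2}$ from every hyperplane through $p$ others.

**Step 1. Flat and steep terms.** We choose constants $B_0<\dots<B_{k+1}$ recursively, with $B_0$ exceeding the norms of the true slopes.

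By Lemma 3, every $f\in\mathcal F_{B_l}$ satisfies $|f|\ge\|f\|_\infty/2$ on the intersection of $\mathcal X$ with a ball of fixed radius centered in $\mathcal X$. Since $\mathcal X$ is the compact support, these balls have $\bar P$-probability at least some $3\delta_l>0$. Using (C1), choose $B_{l+1}$ so large that any $k$ slabs of width $\log(8k)/B_{l+1}$ have total probability at most $\delta_l$.

For $h\in\mathcal H_k$, one of the $k+1$ intervals $(B_l,B_{l+1}]$ contains none of its slope norms. Call a term *flat* if its slope norm is at most $B_l$, and *steep* otherwise. Write
$$
h-h_0=f+g,
$$
where $g$ is the sum of the steep terms and $f\in\mathcal F_{B_l}$.

Suppose that $s=\|f\|_\infty>0$. If $g(x)\in[s/4,2s]$, then some steep term lies in $[s/(4k),2s]$. This places $x$ in one of $k$ slabs of at most the width above. Hence $|h-h_0|\ge s/4$ at no fewer than $\delta_lN$ sample points. Since
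$$
|q_i-q_i^0|\ge c\min\{1,|h(x_i)-h_0(x_i)|\},\tag{8}
$$
we obtain
$$
\|q-q^0\|^2\ge cN\min(1,\|f\|_\infty^2).\tag{9}
$$

Sums of fewer than $k_0$ exponentials, with nonnegative coefficients and slope norms at most $B_k$, form a closed cone in $C(\mathcal X)$. By (C3), this cone does not contain $r_0$. Thus $\|f\|_\infty\ge c$ whenever there are fewer than $k_0$ flat terms. With (9), this proves (b).

For $q\in\mathcal B$ and large $N$, it follows that there are at most $k-k_0$ steep terms and that $\|f\|_\infty\le C\sqrt{\lambda/N}$. Let $\sigma(t)=e^t/(1+e^t)$, and write $\sigma(a)$ for the vector with coordinates $\sigma\{a(x_i)\}$. By (8), each steep term $e^a$ satisfies
$$
\|\sigma(a)\|^2\le C\lambda.\tag{10}
$$

**Step 2. Covering one steep term.** By (10), $a$ is positive at no more than $C\lambda$ sample points. By (T), it lies in one of $C\Phi_X(C\lambda)$ simplicial cones. Write
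$$
a=\sum_{j=0}^pt_jg_j,\qquad t_j\ge0,
$$
where the generators have unit slope. At a given sample point, all nonzero values $g_j(x_i)$ have the same sign, and their magnitudes lie in $[N^{-C_2},C]$.

Replace coefficients below $N^{-2}$ by zero, and those above $N^{C_2+1}$ by $N^{C_2+1}$. This changes each coordinate of $\sigma(a)$ by $O(N^{-2})$. Indeed, wherever the second operation has an effect, $|a(x_i)|\ge N$ both before and after it, with the same sign.

Next round every positive coefficient up to a power of $1+\lambda^{-5}$. There is no cancellation, so each $a(x_i)$ is multiplied by a factor in $[1,1+\lambda^{-5}]$. For $b\ge1$,
$$
\left|\frac{\partial}{\partial b}\sigma(bt)\right|\le|t|e^{-|t|}\le2\lambda\sigma(t)+\lambda/N.
$$
By (10), rounding changes $\sigma(a)$ by $O(\lambda^{-7/2})$ in norm. Each coefficient now has $O(\lambda^6)$ possible values. The vectors satisfying (10) are therefore covered by $\lambda^C\Phi_X(C\lambda)$ sets of diameter at most $\lambda^{-3}$.

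**Step 3. Combining the covers.** By Lemma 3, the possible functions $f$ are covered by $\lambda^C$ sets of $\|\cdot\|_\infty$-diameter at most $\lambda^{-3}N^{-1/2}$. For two functions with the same number of steep terms, changing one part at a time gives
$$
\|q-q'\|\le\sqrt N\|f-f'\|_\infty+\sum_j\|\sigma(a_j)-\sigma(a_j')\|,
$$
where the sum runs over the steep terms. Taking products of the covers proves (a).

In (c), the constant term is flat. If the other term were steep, $f$ would be a constant minus $h_0$. Since $r_0$ is not constant, this would give $\|f\|_\infty\ge c$, which is impossible in $\mathcal B$. So there are no steep terms, and (c) follows. ∎

### S4 Proof of Theorem 2

Put $\Gamma_k=\sup_{\mathcal Q_k}L-L(q^0)$. Proposition 1 gives $T_{N,k}=2(\Gamma_k-\Gamma_{k_0})$.

**Upper bound in (a).** Since $\Phi_X\le2N^p$, Lemmas 2 and 4 apply. With probability tending to one,
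$$
0\le\Gamma_{k_0}\le C\log\lambda,\qquad\Gamma_k\le d\log\Phi_X(C\lambda)+C\log\lambda.\tag{11}
$$

**Lower bound in (a).** Condition on $X$ and put $F=\Phi_X(0)$. The bound is trivial if $\log F\le\sqrt\lambda$. Otherwise, take $G$ from Theorem 1 with the weights in (1).

Let $I(A)$ indicate that all points of $A$ are target points. Under the independent Bernoulli law, omitting $O(\lambda)$ summands changes the mean and variance of the sum by $O(\lambda)$. Proposition 1(b) and (4) therefore give
$$
\mathbb E\{I(A)\mid X\}=\{1+o(1)\}e^{-w(A)},\tag{12}
$$
uniformly for $|A|\le C\lambda$. Averaging only over the caps, define
$$
V=\mathbb E_G\{e^{w(G)}I(G)\},\qquad
V'=\mathbb E_{G,G'}\left[e^{w(G)+w(G')}I(G\cup G')\mathbf 1\{G\cap G'\ne\emptyset\}\right].
$$
By (3) and (12), $\mathbb EV\to1$, $\mathbb EV^2\to1$, and $\mathbb EV'\to0$. Thus $V\to1$ and $V'\to0$ in probability.

Suppose that the support of $G$ contains no $d$ pairwise disjoint caps consisting of target points. For $d=1$, this means $V=0$. For $d\ge2$, expanding $V^d$ gives $V^d\le\binom d2V'V^{d-2}$. In either case, the event has probability $o(1)$.

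Add one tilt for each of the $d$ caps. By (1) and (2), with probability tending to one,
$$
\Gamma_k\ge d\log F-C\sqrt\lambda\log\lambda.
$$
Together with (11), this proves (a).

**Parts (b) and (c).** Let $Y$ and $Y'$ be independent samples, each either a source sample or the pooled sample. Let their sizes satisfy $\nu'/\nu\asymp\lambda^2$ and $\log\nu\asymp\lambda$. We claim that, for fixed $C'$ and with probability tending to one,
$$
\Phi_{Y'}(C'\lambda)\le\lambda^C\Phi_Y(0).\tag{13}
$$

Consider all halfspaces $H$ whose boundary passes through $p$ points of $Y\cup Y'$. Conditioning on these points and applying Chernoff and union bounds shows that, with probability tending to one, all of them satisfy
$$
|Y\cap H|+\lambda\asymp\nu P_s(H)+\lambda,\qquad|Y'\cap H|+\lambda\asymp\nu'P_s(H)+\lambda.
$$
A halfspace counted on the left of (13) therefore has probability $O(\lambda/\nu')$. Given $Y'$, it meets $Y$ with probability $O(1/\lambda)$. By Markov's inequality, at least half of these halfspaces miss $Y$, with probability tending to one.

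Their defining functions lie in the cell of the empty cap of $Y$. By (T), this cell is a union of $C\Phi_Y(0)$ simplicial cones. For each generator $g_j$, the halfspace $\{g_j\ge0\}$ has probability $O(\lambda/\nu)$, and so contains $O(\lambda^3)$ points of $Y'$.

If a nonzero function $\sum_jt_jg_j$ in such a cone vanishes at a point, then some $g_j$ is nonnegative there. Each cone thus accounts for $O(\lambda^{3p})$ of the halfspaces. This proves (13).

Apply (13) first with $Y'=X$ and $|Y|=N_-$, and then with $Y=X$ and $|Y'|=N_+$. It gives
$$
\Phi_X(C\lambda)\le\lambda^CF_{N_-},\qquad F_{N_+}\le\lambda^C\Phi_X(0).
$$
This proves the first claim of (b), from which (c) follows. The second claim of (b) follows from the upper bound theorem, $F_\nu\le C\nu^{\lfloor p/2\rfloor}$ (McMullen, 1970). ∎

### S5 Proofs of the Corollaries

**Corollary 1.** With $\pi$ fixed at zero or one, the DETM reduces to $\mathcal M_1$, because the unused tilt can always be normalized. Hence $R_N^*(0)=R_N^*(1)=T_N$, and (a) follows from Theorem 2(c).

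The SETM contains $\mathcal M_1$. By Lemmas 2(a) and 4(c), its maximized log likelihood exceeds $\hat\ell_1$ by $O_p(\log\lambda)$. Thus $R_N=T_N+O_p(\log\lambda)$, which proves (b). ∎

**Corollary 2.** For $k<k_0$, Lemmas 2(b) and 4(b) give $\hat\ell_{k_0}-\hat\ell_k\ge cN$ with probability tending to one. Such a $k$ is therefore not selected.

For $k>k_0$, the criterion minus its value at $k_0$ is $T_{N,k}-A(k-k_0)\lambda$. Theorem 2(b) gives (a). If the hull exponent exists, this difference is $\{(k-k_0)(2\gamma-A)+o_p(1)\}\lambda$, which gives (b). ∎
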